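# The Minimum Average Load of Coded Caching under Arbitrary Popularity: Two Users Exactly, Three Users Asymptotically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Cui, Liu and Caire minimize the average load of a shared-link caching network over all uncoded placements, with the delivery fixed to zero-padded XORs. We ask what is gained by lifting both restrictions, for large files and i.i.d. requests with an arbitrary popularity $\mathbf p$. For two users, nothing is gained once a duplicate transmission is removed. This gives the exact minimum average load for every library size, popularity and cache size. For three users, we add a parity type to the file partition and let messages carry subfiles of different types. The resulting linear program is within an additive $15\|\mathbf p\|_2$ of the minimum over all schemes, so it is asymptotically exact as the largest request probability tends to zero. In this three-user limit, with the load bounded away from zero, the largest gain of coded over uncoded placement is exactly a factor $10/9$, and the optimized zero-padded load can exceed the minimum by more than $20\%$. For every $K\ge3$ users, uncoded placement is strictly suboptimal for some popularity.

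## I. Introduction

In coded caching [2], users store parts of a library in advance, so that a single transmission can later serve several different requests. When some files are more popular than others, the natural objective is the average load. For this objective, [3]–[5] give order-optimal schemes, with large constant gaps to the converse bounds.

Jin *et al.* [1] treat the design as an optimization problem. They fix the zero-padded XOR delivery and optimize a file partition parameter that describes every uncoded placement. They show that the appending method of [13], which replaces padding zeros by useful bits, gains nothing on symmetric partitions whose subfile sizes follow the popularity order. The framework is developed further in [6]–[8]. These works leave open how far its optimum is from that of unrestricted schemes.

Exact results for nonuniform popularity are scarce. Under uncoded placement, [9] solves the case of two files and [8] studies two users. With coded placement allowed, [10] solves the case of two users and two files. For uniform popularity, Yu *et al.* [11] prove that uncoded placement is optimal for two users, and asymptotically optimal for up to five users as the library grows. To our knowledge, the unrestricted optimum under arbitrary popularity was not known for two users and more than two files, or, even asymptotically, for three users.

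This paper makes the following contributions.

- For two users and every popularity, we prove that the scheme of [1], with a duplicate transmission removed, is optimal among all schemes. The converse allows nonlinear placement and coding across files.
- For three users, we enlarge the class of [1] and prove that its optimum is within $15\|\mathbf p\|_2$ of the optimum over all schemes. The error vanishes, for example, for Zipf popularity with exponent at most one as the library grows.
- For three users, we show that the best uncoded load is at most $10/9$ times the optimum, up to an additive $O(\|\mathbf p\|_2)$, and that $10/9$ cannot be lowered. For every $K\ge3$, we show that the large-library optimality of uncoded placement fails under some nonuniform popularity.
- We give a three-user example in which the optimum of [1] is $25/36$, while uncoded placement with a better delivery achieves $37/64$.

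## II. Problem Setting

A server holds $N$ independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. User $k\in\{1,\dots,K\}$ stores a function $Z_k$ of the library of at most $MF$ bits, where $M\in[0,N]$. The requests $\mathbf d=(d_1,\dots,d_K)$ are i.i.d. with distribution $\mathbf p$. The server broadcasts a message of $R(\mathbf d)F$ bits, and each user recovers its file without error from this message, its cache and $\mathbf d$. Announcing $\mathbf d$ costs $o(F)$ bits. We write
$$\sigma\triangleq\|\mathbf p\|_2\le\sqrt{\max_n p_n}.$$

We compare three infima of $\mathbb E[R(\mathbf d)]$, each taken over all $F$:

- $R^*$, over all schemes;
- $R_{\rm unc}$, over uncoded placements with any delivery;
- $R_{\rm zp}$, over uncoded placements with the delivery of [1].

If $x_{n,\mathcal S}$ is the fraction of $W_n$ stored by exactly the users in $\mathcal S$, the delivery of [1] has load
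$$\sum_{\mathcal S\ne\emptyset}\max_{k\in\mathcal S}x_{d_k,\mathcal S\setminus\{k\}}. \tag{1}$$
Thus $R_{\rm zp}$ is the value of [1, Problem 1], and $R^*\le R_{\rm unc}\le R_{\rm zp}$.

## III. Centralized Coded Caching Scheme

In this section, we describe a class of schemes for three users and relate it to earlier schemes.

### A. Parameter-based Scheme with a Parity Type

File $n$ is split into five parts, with fractions $x_{n,s}\ge0$, $s\in\{0,1,2,3,\mathrm P\}$, that sum to one. For $s\le3$, the part of type $s$ is divided equally among the $s$-subsets of users and stored uncoded. The part of type $\mathrm P$ is cut into halves $A$ and $B$, and the three users store $A$, $B$ and $A\oplus B$, respectively. The file occupies memory
$$q_n=\tfrac13x_{n,1}+\tfrac12x_{n,\mathrm P}+\tfrac23x_{n,2}+x_{n,3}.$$
We call $\mathbf x$ *feasible* if $\sum_nq_n\le M$. Put
$$y_n=\tfrac13x_{n,1},\qquad e_n=\tfrac13x_{n,2},\qquad t_n=2y_n+\tfrac12x_{n,\mathrm P}+e_n,$$
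so that $x_{n,0}+t_n=1-q_n$. Define
$$\ell_1(a,b,c)=x_{a,0}+x_{b,0}+x_{c,0}+t_a+y_b,$$
$$\ell_2(a,b,c)=x_{a,0}+x_{b,0}+x_{c,0}+\tfrac12(t_a+t_b+t_c-e_c).$$
Let $\ell(\mathbf d)$ be the largest value of $\ell_1$ and $\ell_2$ over all orderings $(a,b,c)$ of $\mathbf d$.

**Lemma 1 (Delivery).** As $F\to\infty$, the load $\ell(\mathbf d)$ is achievable for every $\mathbf d$. Moreover, $\ell_2(a,b,c)$ is at most the largest $\ell_1$ if $x_{c,\mathrm P}=0$, or if one of the three files uses only types 0 and 1.

*Proof.* See Appendix A.

### B. Relations with Existing Schemes

Without type $\mathrm P$, the placement is the type-symmetric placement of [1]. The parity placement was used by Ma and Tuninetti [12] for networks with offline users. Our delivery carries type-2 bits in messages for two users, as in the appending method [13] and in cross-level delivery [14]. The optimal three-user delivery for a given linear placement was found by Yao and Jafar [15], and we include a direct proof of the case we need. Our main contribution is the converse over all placements.

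## IV. Average Load Minimization

For two users, let file $n$ use types 0 and 1 if $q_n\le1/2$, and types 1 and 2 otherwise. Its uncached fraction is then $(1-2q_n)^+$. Apply the delivery of [1], but send an uncached part only once when both users request it, as in [18]. This gives
$$\ell(n,n)=1-q_n,$$
$$\ell(n,m)=\max\{1-q_n+(1-2q_m)^+,\ 1-q_m+(1-2q_n)^+\},\qquad n\ne m.$$

**Problem 1 (Two Users).** Let $C_2$ be the minimum of $\mathbb E[\ell(d_1,d_2)]$ over $\mathbf q\in[0,1]^N$ with $\sum_nq_n\le M$.

**Problem 2 (Three Users).** Let $C_3$ be the minimum of $\mathbb E[\ell(d_1,d_2,d_3)]$ over feasible $\mathbf x$.

Both objectives are averages of maxima of affine functions. Hence, both problems are linear programs, with $O(N^2)$ and $O(N^3)$ variables and constraints, respectively.

**Remark 1.** We do not require subfile sizes to follow the popularity order. Contrary to [1, Theorem 2] and [8, Theorem 1], that requirement can lose optimality.

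Take $K=2$, $M=2$ and $\mathbf p=(0.8,0.1,0.1)$. The allocation $\mathbf q=(1,\frac12,\frac12)$ has load $0.18$ under (1). Now let $y_1\ge y_2\ge y_3$ be the fractions stored only by a given user. Even with duplicates removed, the load is at least $0.19\sum_nx_{n,0}+\frac13\sum_ny_n$. This is at least $0.19$, because the memory constraint gives $\sum_n(x_{n,0}+y_n)\ge1$. We therefore compare with $R_{\rm zp}$, which is at most the value of the linear program in [1].

## V. Converse Bound

In this section, we show that Problems 1 and 2 also bound every scheme from below.

**Theorem 1 (Two Users).** For $K=2$ and all $N$, $\mathbf p$ and $M$,
$$R^*=R_{\rm unc}=C_2.$$

*Proof.* See Appendix C.

Thus, apart from the duplicate transmission, the two-user optimum of [1] cannot be improved.

Call $\mathbf x$ *reduced* if each file uses only the types in one of the sets $\{0,1\}$, $\{1,\mathrm P,2\}$ and $\{2,3\}$.

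**Theorem 2 (Three Users).** For $K=3$ and all $N$, $\mathbf p$ and $M$,
$$C_3-15\sigma\le R^*\le C_3.$$
Moreover, some feasible reduced $\mathbf x$ has $\mathbb E[\ell(\mathbf d)]\le R^*+15\sigma$.

*Proof.* See Appendix D.

Theorem 2 shows that, as $\sigma\to0$, one parity symbol per pair of bits is all the coding that the placement needs. Nonlinear codes and coding across files give no further gain.

Both proofs read a memory allocation off an arbitrary scheme, by charging each file for what one, two or three caches reveal about it. Charging different popularity levels to different numbers of caches goes back to [16]. For two users, we schedule the charges along a random branching. For three users, we use a small random set of reference requests and a further charge that limits the benefit of parity. That charge combines many transmissions by submodularity, in the manner of [11, Theorem 4].

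## VI. Average Load Comparison

We now quantify the cost of the two restrictions in [1], starting with uncoded placement.

**Theorem 3 (Gain of Coded Placement).**

1. For $K=3$ and all $N$, $\mathbf p$ and $M$, we have $R_{\rm unc}\le\frac{10}{9}(R^*+15\sigma)$.
2. For $K=3$, there is a sequence of instances with $\sigma\to0$, $R^*\to\frac{15}{32}$ and $R_{\rm unc}\to\frac{25}{48}$. The ratio of these limits is $\frac{10}9$.
3. For every $K\ge3$, there is a sequence of instances with $\sigma\to0$ and $\liminf\,(R_{\rm unc}-R^*)>0$.

*Proof.* See Appendix E.

The mechanism is that fully cached popular files act like the offline users of [12]. Often only two users still need data, and the parity type serves any two users with one message.

The fixed delivery can cost even more.

**Theorem 4 (Loss from Zero Padding).** Let $K=3$ and $n\ge1$. Let $11n$ files share probability $3/4$ equally, let $13n$ files share probability $1/4$ equally, and let $M=35n/3$. Then $R_{\rm zp}=25/36$ and $R_{\rm unc}\le37/64$. Hence
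$$R_{\rm zp}/R^*\ge400/333>6/5.$$

*Proof.* See Appendix F.

Repeated requests do not explain this gap, since their probability is $O(1/n)$. The gain comes from choosing a partition that suits the appending method, which the comparison in [1, Lemma 4] does not cover.

## VII. Conclusion

We determined the minimum average load under arbitrary popularity exactly for two users, and up to $15\|\mathbf p\|_2$ for three users. The three-user bound is asymptotic and is not tight when some file keeps a constant share of the requests. We have not determined the largest value of $R_{\rm zp}/R^*$ for three users, or the minimum load for four or more users.

## Appendix A: Proof of Lemma 1

Index $y,e,t$ by the requesting user, and let $\{j,k,l\}=\{1,2,3\}$. Send the three type-0 parts separately. User $k$ still needs:

- $y_k$ bits held by user $j$, and $y_k$ bits held by user $l$;
- $t_k-2y_k-e_k$ parity-type bits, each of which may be taken from the share of either other user;
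- $e_k$ bits held by both other users.

Send an XOR of length $r_k$ to the pair $\{j,l\}$ for each $k$, and an XOR of length $r_0$ to all three users. Each addressee's block in an XOR consists of bits known to the other addressees. All of user $k$'s needs can be placed if
$$r_j,r_l\ge y_k,\qquad r_j+r_l\ge t_k-e_k,\qquad r_j+r_l+r_0\ge t_k. \tag{2}$$

Let $\Lambda$ be $\ell(\mathbf d)$ minus the type-0 load. The terms $\ell_1$ show that each interval $[\max(y_j,y_l),\ \Lambda-t_k]$ is nonempty. The left endpoints sum to twice the largest $y$ plus the second largest. This sum is at most $\Lambda$, because $t\ge2y$. We can therefore choose each $r_k$ in its interval so that
$$r_1+r_2+r_3=\min\Big\{\Lambda,\ \sum_k(\Lambda-t_k)\Big\}.$$
Put $r_0=\Lambda-r_1-r_2-r_3$.

The first and third conditions of (2) hold by construction. If $r_0=0$, the third implies the second. If $r_0>0$, every $r_k$ equals $\Lambda-t_k$, and the terms $\ell_2$ give $r_j+r_l=2\Lambda-t_j-t_l\ge t_k-e_k$. Rounding costs $o(F)$ bits.

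For the last claim, if $x_{c,\mathrm P}=0$, then $t_c-e_c=2y_c$. So $\ell_2(a,b,c)$ is the average of $\ell_1(a,c,b)$ and $\ell_1(b,c,a)$. If one file uses only types 0 and 1, it has $t=2y$. Dropping $-e_c$ then bounds $\ell_2$ by the average of the two terms $\ell_1$ that list this file second. ∎

## Appendix B: Entropy Preliminaries

Split each file into $K!$ parts and run a given scheme on them under all relabelings of the users. This preserves the memory, the average load and uncoded placement. We may therefore assume that $R(\mathbf d)$ is invariant under permutations of $\mathbf d$, and that $H(Z_{\mathcal T}\mid W_{\mathcal B})$ depends on the user set $\mathcal T$ only through $|\mathcal T|$.

Measure entropy in files, and define
$$U_c=H(W_c|Z_1),\qquad V(c|\mathcal B)=H(W_c|Z_1,Z_2,W_{\mathcal B}),$$
$$T(c|\mathcal B)=H(W_c|Z_1,Z_2,Z_3,W_{\mathcal B}),\qquad h_j(\mathcal B)=\tfrac1jH(Z_1,\dots,Z_j|W_{\mathcal B}).$$

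We use three standard facts. First, as in [11, Lemma 2],
$$R(\mathbf d)\ge U_{d_1}+V(d_2|d_1)+T(d_3|d_1,d_2), \tag{3}$$
where the last term is absent for $K=2$. To see this, condition the message successively on $Z_1,W_{d_1},Z_2,W_{d_2},\dots$ and use decodability at each step.

Second, symmetry and submodularity give Han's inequality
$$M\ge h_1(\mathcal B)\ge h_2(\mathcal B)\ge\dots\ge0. \tag{4}$$

Third, for $c\notin\mathcal B$ and $\mathcal B'\subseteq\mathcal B$,
$$h_j(\mathcal B)-h_j(\mathcal B\cup\{c\})\ge\tfrac1j\big(1-H(W_c|Z_1,\dots,Z_j,W_{\mathcal B'})\big). \tag{5}$$
Indeed, the left side equals $\frac1jI(W_c;Z_1,\dots,Z_j|W_{\mathcal B})$, and the files are independent.

## Appendix C: Proof of Theorem 1

Achievability was shown in Section IV. We prove the converse in three steps.

*Step 1: Duality.* Consider weights satisfying $\mu_{nn}=p_n^2$ and, for $n\ne m$,
$$\mu_{nm}+\mu_{mn}=2p_np_m,\qquad 0\le\gamma_{nm}\le\mu_{nm}.$$
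Put $\alpha_n=\sum_m\mu_{nm}$ and $\beta_m=\sum_{n\ne m}\gamma_{nm}$. The objective of Problem 1 is the maximum over these weights of $\sum_m[\alpha_m(1-q_m)+\beta_m(1-2q_m)]$. Linear programming duality therefore gives
$$C_2=\max_{\mu,\gamma,\lambda\ge0}\ \sum_m\big[\alpha_m+\beta_m-(\alpha_m+2\beta_m-\lambda)^+\big]-\lambda M.$$

Fix a maximizer. If $\beta_m>0$, then $\alpha_m+2\beta_m\le\lambda$, since otherwise decreasing $\beta_m$ would increase the objective. With $\alpha'_m=\min(\alpha_m,\lambda)$, it follows that
$$\alpha'_m+2\beta_m\le\lambda,\qquad C_2=\sum_m(\alpha'_m+\beta_m)-\lambda M.$$
If $\lambda=0$, then $C_2=0$ and there is nothing to prove. Assume $\lambda>0$.

By (3), every scheme has average load at least $\sum_m\alpha'_mU_m+\sum_{n\ne m}\gamma_{nm}V(m|n)$. It remains to show that
$$\sum_m\alpha'_m(1-U_m)+\sum_{n\ne m}\gamma_{nm}\big(1-V(m|n)\big)\le\lambda M. \tag{6}$$

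*Step 2: A random branching.* A branching is a directed forest in which each vertex has at most one entering arc. Edmonds' theorem [17] states that nonnegative arc weights are a convex combination of branchings if and only if two conditions hold. The weight entering each vertex is at most one, and the weight inside each nonempty vertex set $\mathcal B$ is at most $|\mathcal B|-1$.

Give the arc $n\to m$ the weight $2\gamma_{nm}/\lambda$. The weight entering $m$ is at most $1-\alpha'_m/\lambda$. This proves the first condition, and also the second whenever $\sum_{m\in\mathcal B}\alpha'_m\ge\lambda$.

Otherwise, $\alpha'_m=\alpha_m$ on $\mathcal B$. With $P=\sum_{m\in\mathcal B}p_m$, we then have $P^2\le\sum_{m\in\mathcal B}\alpha_m<\lambda$. The weight inside $\mathcal B$ is at most
$$\frac2\lambda\Big(P^2-\sum_{m\in\mathcal B}p_m^2\Big)\le2\Big(1-\frac1{|\mathcal B|}\Big)\le|\mathcal B|-1.$$
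Hence there is a random branching that contains each arc $n\to m$ with probability $2\gamma_{nm}/\lambda$. Vertex $m$ is a root with probability at least $\alpha'_m/\lambda$.

*Step 3: Charging the memory.* Fix a branching. Starting from $\mathcal B=\emptyset$, add the roots to $\mathcal B$ using (5) with $j=1$. Pass from $h_1$ to $h_2$ by (4). Then add the remaining files, parents before children, using (5) with $j=2$. This gives
$$M\ge\sum_{m\text{ a root}}(1-U_m)+\frac12\sum_{n\to m}\big(1-V(m|n)\big).$$
Taking expectations proves (6). ∎

## Appendix D: Proof of Theorem 2

The upper bound follows from Lemma 1. For the converse, fix any scheme and define
$$\Delta(c|a,b)=2R(a,b,c)-U_a-U_b.$$
This quantity is symmetric in $a$ and $b$, and nonnegative by (3).

Draw $L\ge1$ independent reference pairs $(a_i,b_i)$ from $\mathbf p\otimes\mathbf p$, independently of $\mathbf d$. Let $\mathcal A$ be the set of files that occur in them. For $c\notin\mathcal A$, put
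$$V_c=V(c|\mathcal A),\qquad T_c=T(c|\mathcal A),\qquad \Delta_c=\min_i\Delta(c|a_i,b_i),$$
$$q_c=\max\Big\{1-U_c,\ \frac{2-V_c-\Delta_c}3,\ \frac{1-V_c}2,\ \frac{1-T_c}3\Big\}\in[0,1]. \tag{7}$$

*Step 1: $\sum_{c\notin\mathcal A}q_c\le M$.* Partition the files outside $\mathcal A$ into $\mathcal S_1,\dots,\mathcal S_4$ according to which term of (7) is largest, breaking ties arbitrarily. Let $\mathcal B_i=\mathcal A\cup\mathcal S_1\cup\dots\cup\mathcal S_i$ and $Q_i=\sum_{c\in\mathcal S_i}q_c$. By (4) and (5),
$$M\ge Q_1+h_1(\mathcal B_1),\qquad h_2(\mathcal B_2)\ge Q_3+h_3(\mathcal B_3),\qquad h_3(\mathcal B_3)\ge Q_4.$$
It remains to prove $h_1(\mathcal B_1)\ge Q_2+h_2(\mathcal B_2)$.

For $c\in\mathcal S_2$, let $Y_c$ be the message for a request $(a_i,b_i,c)$ that attains $\Delta_c$. User 1 decodes $W_{a_i}$ and $a_i\in\mathcal B_1$, so
$$H(Y_c|Z_1,W_{\mathcal B_1})\le H(Y_c|Z_1)-H(W_{a_i}|Z_1)\le R(a_i,b_i,c)-U_{a_i}.$$
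The same holds for user 2 with $b_i$. Let $Y=(Y_c)_{c\in\mathcal S_2}$. Summing these bounds and using submodularity,
$$\begin{aligned}2h_1(\mathcal B_1)+\sum_{c\in\mathcal S_2}\Delta_c&\ge H(Z_1,Y|W_{\mathcal B_1})+H(Z_2,Y|W_{\mathcal B_1})\\&\ge2h_2(\mathcal B_1)+H(Y|W_{\mathcal B_1}).\end{aligned}$$
User 3 decodes every file of $\mathcal S_2$ from $(Z_3,Y)$, so
$$h_1(\mathcal B_1)+H(Y|W_{\mathcal B_1})\ge|\mathcal S_2|+h_1(\mathcal B_2)\ge|\mathcal S_2|+h_2(\mathcal B_2).$$
Finally, (5) gives
$$2h_2(\mathcal B_1)\ge\sum_{c\in\mathcal S_2}(1-V_c)+2h_2(\mathcal B_2).$$
Adding the last three displays yields $3h_1(\mathcal B_1)\ge3Q_2+3h_2(\mathcal B_2)$, as required.

*Step 2: A reduced parameter.* Leave the files in $\mathcal A$ uncached. For $c\notin\mathcal A$, write $q=q_c$ and choose the nonzero fractions as follows.

- If $q\le\frac13$, set $x_{c,0}=1-3q$ and $x_{c,1}=3q$.
- If $q\ge\frac23$, set $x_{c,2}=3-3q$ and $x_{c,3}=3q-2$.
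- Otherwise, set $x_{c,\mathrm P}=6(\frac23-q-V_c)^+$, $x_{c,1}=2-3q-\frac12x_{c,\mathrm P}$ and $x_{c,2}=3q-1-\frac12x_{c,\mathrm P}$.

When $x_{c,\mathrm P}>0$, we have $x_{c,1}=3V_c\ge0$ and $x_{c,2}=3(2q-1+V_c)\ge0$ by (7). In every case the fractions sum to one and occupy memory $q$. By Step 1, $\mathbf x$ is feasible. Substituting and using (7),
$$x_{c,0}+t_c\le U_c,\qquad x_{c,0}+y_c\le V_c,\qquad x_{c,0}\le T_c, \tag{8}$$
$$t_c-e_c=2-3q-V_c\le\Delta_c\quad\text{if }x_{c,\mathrm P}>0. \tag{9}$$

*Step 3: Comparing the loads.* Consider a user who requests $c$ while the other two request $a$ and $b$. Call this user *good* if $c\notin\mathcal A$ and
$$V_c\le\min\{V(c|a),V(c|b)\},\qquad T_c\le T(c|a,b),\qquad\Delta_c\le\Delta(c|a,b).$$
Call it *bad* otherwise.

Given $c$, the pair $(a,b)$ and the reference pairs are $L+1$ i.i.d. pairs. If $c\notin\mathcal A$ and one of the three inequalities fails, then its right side is strictly smaller at $(a,b)$ than at every reference pair. For each inequality, this has probability at most $1/(L+1)$. Also, $\Pr[c\in\mathcal A]\le2L\sigma^2$. Thus a user is bad with probability at most $3/(L+1)+2L\sigma^2$.

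We claim that $\ell(\mathbf d)$ is at most $R(\mathbf d)$ plus the number of bad users. Write
$$\ell_1(a,b,c)=(x_{a,0}+t_a)+(x_{b,0}+y_b)+x_{c,0}.$$
Each of these three terms is at most one. By (8), it is at most the corresponding term of (3) when its user is good. This proves the claim for $\ell_1$.

By Lemma 1, we need to consider $\ell_2(a,b,c)$ only when $x_{c,\mathrm P}>0$ and none of the three files has a type-0 part. In that case none of them lies in $\mathcal A$, and (8) gives
$$\ell_2(a,b,c)\le\tfrac12(U_a+U_b+t_c-e_c).$$
If the user requesting $c$ is good, (9) bounds this by $R(\mathbf d)$. Otherwise, $t_c-e_c\le1$ and $\Delta\ge0$ bound it by $R(\mathbf d)+\frac12$. The claim follows.

Hence, for some choice of the reference pairs,
$$\mathbb E[\ell(\mathbf d)]\le\mathbb E[R(\mathbf d)]+\frac9{L+1}+6L\sigma^2.$$
With $L=\lfloor\sqrt{3/2}/\sigma\rfloor$, the error is at most $2\sqrt{54}\,\sigma<14.7\sigma$. Applying this to a scheme with average load at most $R^*+0.3\sigma$ proves both statements. ∎

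## Appendix E: Proof of Theorem 3

### Proof of Statement 1

Let $\mathbf x$ be the reduced parameter of Theorem 2, and put $\delta_n=x_{n,\mathrm P}/6$. Form $\mathbf x^\circ$ by moving half of each parity part to type 1 and half to type 2. This placement is uncoded, has the same $q_n$ and $t_n$, and has $y_n^\circ=y_n+\delta_n$. By Lemma 1, its load $\ell^\circ$ is the largest of its terms $\ell_1$. It suffices to show that $\Gamma\triangleq9\ell^\circ-10\ell$ has nonpositive mean.

Always $t_n-y_n^\circ\le\frac13$. If $\delta_n>0$, equality holds, and
$$t_n=\tfrac13+y_n^\circ,\qquad e_n=\tfrac13-y_n^\circ-\delta_n,\qquad \delta_n\le y_n^\circ\le\tfrac13-\delta_n.$$
Therefore, if $\delta_b\ge\delta_a$ and $\delta_b>0$, then $t_a+y_b^\circ\le t_b+y_a^\circ=t_b+y_a+\delta_a$. It follows that $\ell^\circ-\ell$ is at most the second largest $\delta$ among the three requests. Also, $\ell\ge\frac13+\delta_n$ for each requested $n$ with $\delta_n>0$.

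We now bound $\Gamma=9(\ell^\circ-\ell)-\ell$ according to the number of requests with positive $\delta$.

- With none, $\Gamma\le0$.
- With one, of value $\delta$, we get $\Gamma\le-\frac13-\delta$.
- With two, of values $\delta$ and $\delta'$, we get $\Gamma\le8\min(\delta,\delta')-\frac13$.

With three, label the requests so that $y_1^\circ\ge y_2^\circ\ge y_3^\circ$, and put $m=\min(\delta_1,\delta_2)$. Then
$$\ell^\circ=\tfrac13+y_1^\circ+y_2^\circ,\qquad \ell\ge\ell^\circ-m,\qquad \ell\ge\tfrac13+y_1^\circ+\tfrac12(y_2^\circ+y_3^\circ+\delta_1).$$
The last bound is the term $\ell_2$ that lists request 1 third. The two lower bounds on $\ell$ give, respectively,
$$\Gamma\le-\tfrac13-2y_2^\circ+10m,\qquad \Gamma\le-\tfrac13+3y_2^\circ-5\delta_1-5\delta_3. \tag{10}$$

Average these with weights $\frac25$ and $\frac35$, and use $m\le\delta_1$ and $y_2^\circ+m\le\frac13$. This yields $\Gamma\le-3\min_k\delta_k$.

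The second bound in (10) also gives $\Gamma\le\frac23-5\delta_1-3\delta_2-5\delta_3$. With the sorted values $\delta_{(1)}\ge\delta_{(2)}\ge\delta_{(3)}$, this implies
$$\Gamma\le\tfrac23-8\delta_{(2)}-5\delta_{(3)}\le\tfrac23-\tfrac{13}3\sum_{j<k}\min(\delta_j,\delta_k).$$

Let $\varepsilon$ be the probability that a request has $\delta>0$. We may assume $\varepsilon>0$. Let $S(\tau)$ be the conditional probability that $6\delta>\tau$, given $\delta>0$, and put $\omega=\int_0^1S^2\,d\tau$. The minima of one, two and three independent copies of $6\delta$ have means $\int S\ge\omega$, $\omega$, and $\int S^3\ge\omega^{3/2}$. Thus, with $\theta=\max\{3\omega^{3/2},\,13\omega-4\}$,
$$6\,\mathbb E[\Gamma]\le\varepsilon\big[-3(2+\omega)(1-\varepsilon)^2+3(8\omega-2)\varepsilon(1-\varepsilon)-\theta\varepsilon^2\big].$$

The bracket is nonpositive if $\omega\le\frac14$. It is also nonpositive whenever
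$$9(8\omega-2)^2\le12(2+\omega)\theta.$$
For $\frac14\le\omega\le\frac38$, the left side is at most $9$ and the right side is at least $9$. For $\frac38\le\omega\le1$, the inequality follows from
$$12(2+\omega)(13\omega-4)-9(8\omega-2)^2=12(1-\omega)(35\omega-11)\ge0.$$

### Proof of Statements 2 and 3

Let $n$ head files share probability $1-\varepsilon$ equally, and let $n^2$ tail files share probability $\varepsilon$ equally. Take $M=n+n^2/2$. Then $\sigma\to0$ as $n\to\infty$. The number $J$ of tail requests is binomial with parameters $K$ and $\varepsilon$.

Consider an uncoded placement, symmetrized as in Appendix B. Let $s$ be the number of users storing a uniformly random tail bit, so that $\mathbb E[s]/K\le\frac12+\frac1n$. Such a bit is missed by one given user with probability $1-s/K$. It is missed by two given users with probability
$$\frac{(K-s)(K-s-1)}{K(K-1)}\ge\frac{2(K-1-s)}{K(K-1)},$$
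where the inequality holds because $s$ is an integer. Apply (3) with the tail requests listed first. The first two of them coincide with probability $n^{-2}$, so
$$\liminf_{n\to\infty}R_{\rm unc}\ge\frac12\Pr[J\ge1]+\frac{K-2}{K(K-1)}\Pr[J\ge2]. \tag{11}$$

For achievability, cache the head files fully. Give each user one share of a $[K,2]$ MDS encoding of each tail file. One or two tail requests are served with load $\frac12$, using the XOR of two shares in the latter case. Therefore
$$R^*\le\tfrac12\Pr[J\ge1]+\tfrac K2\Pr[J\ge3].$$
For $K\ge3$ and small $\varepsilon$, this is strictly below (11). This proves Statement 3.

Now take $K=3$ and $\varepsilon=\frac12$. The right side of (11) is $\frac{25}{48}$. By Lemma 1, this load is achieved by splitting each tail file equally between types 1 and 2. With type $\mathrm P$ instead, the loads for $J=1,2,3$ are $\frac12,\frac12,\frac34$, so $R^*\le\frac{15}{32}$. Statement 1 gives $\liminf R^*\ge\frac9{10}\cdot\frac{25}{48}=\frac{15}{32}$. This proves Statement 2. ∎

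## Appendix F: Proof of Theorem 4

Store the $11n$ popular files entirely in type 2 and the others entirely in type 1. This uses memory $M$. By Lemma 1, the load is $\frac13$, $\frac23$ or $1$ when zero, one or at least two users request an unpopular file. These events have probabilities $\frac{27}{64}$, $\frac{27}{64}$ and $\frac{10}{64}$. Hence $R_{\rm unc}\le\frac{37}{64}$.

The mean of (1) is convex, and it is invariant under permuting users or equally popular files. To compute $R_{\rm zp}$, we may therefore give all popular files the same type fractions $f_s$, and all other files the same type fractions $g_s$. The memory constraint becomes
$$11\sum_ssf_s+13\sum_ssg_s\le35.$$

Type $s$ contributes $\frac{3-s}{s+1}$ times the expected maximum of $s+1$ independent draws, each equal to $f_s$ with probability $\frac34$ and to $g_s$ otherwise. This expected maximum is at least $\kappa f_s+(1-\kappa)g_s$ for every $\kappa\in[(3/4)^{s+1},\,1-(1/4)^{s+1}]$. Choose $\kappa=\frac34,\frac{11}{18},\frac{11}{12}$ for $s=0,1,2$. Then $36$ times the average load is at least
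$$81f_0+22f_1+11f_2+27g_0+14g_1+g_2.$$
Adding the nonpositive quantity $11\sum_s sf_s+13\sum_s sg_s-35$ gives the lower bound
$$81f_0+33(f_1+f_2+f_3)+27(g_0+g_1+g_2)+39g_3-35\ge25.$$
Equality holds for $f_1=f_2=f_3=g_0=g_1=g_2=\frac13$, so $R_{\rm zp}=\frac{25}{36}$. ∎
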